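\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\head}[1]{\par\vspace{1ex}\noindent{\bf #1.}}
\newcommand{\step}[1]{\par\vspace{0.5ex}\noindent{\em #1.}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par\vspace{1ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\Amin}{A^{\min}}
\newcommand{\eps}{\varepsilon}

\title{\bf Minimal Robust Credible Sets\\ and the Isoperimetry of Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust credible set has probability at least $\alpha$ under every
distribution in a given family. Hutter (2003) asked when the robust set of
minimal volume lies inside the union of the individual highest density
regions. We prove that it does, in every dimension $d$, at every level and
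for every compact convex set of locations, for normal families and for
Student families with at least $d-2$ degrees of freedom. More generally,
among elliptical densities with a decreasing analytic generator $k$ for which
$k^{-1/(d-1)}$ is convex, this inclusion holds if and only if $k$ is
log-convex. The proof rests on an isoperimetric inequality, valid for an
infinite-dimensional class of spherical densities, in which every ball is
extremal wherever it is centred. The inequality also reduces the
isoperimetric problem for Student distributions with more than $d-2$ degrees
of freedom to round sets, and gives the optimal adversarially robust test
between two spherical Gaussians.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This work determines, for a large class of multivariate location families,
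when the smallest robust credible set lies inside the union of the ordinary
ones. Robust Bayesian models, such as Walley's Imprecise Dirichlet Model (IDM)
\cite{Wal96}, produce a family $\{p_t:t\in T\}$ of posterior densities. Each
$p_t$ has a smallest $\alpha$-credible set $\Amin_t$. The union of these sets
is credible for all $t$ and is used in practice \cite{Cap24}. The set one
really wants is the smallest set $\Amin$ that is credible for all $t$
\cite{Coo92,SBB93}. Hutter \cite[Sec.~8]{Hut03} observed that the two differ,
solved a triangular example \cite{Hut09}, and asked for general conditions
under which
\begin{equation}\label{incl}
  \Amin\;\subseteq\;\bigcup_{t\in T}\Amin_t .
\end{equation}
If (\ref{incl}) holds, the optimal set is found by trimming the union. If it
fails, the optimal set retains values that every single posterior excludes.

We answer the question for elliptical location families
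$p_t(x)=k(\frac12|x-t|^2)$ on $\R^d$, $d\ge2$, subject to one tail condition,
the convexity of $k^{-1/(d-1)}$. Inclusion holds for all compact convex $T$
and all $\alpha$ if and only if $\log k$ is convex (Theorem~\ref{thMain}). The
normal distribution lies exactly on the border.

The main tool is an isoperimetric inequality (Theorem~\ref{thIso}): once two
integrals over a set are prescribed, every ball has least weighted surface
area. It contains the Gaussian isoperimetric inequality \cite{ST74,Bor75} and
the one on the sphere. Closest in spirit are the optimality of spherical caps
inside a ball \cite{BS79} and of spheres through the origin for the density
$|x|^p$ \cite{BBC16}. For radial densities with a radial potential, \cite{AS24}
gives conditions under which centred balls are optimal. In Gauss space, a first
moment was added to the perimeter in \cite{BBJ17}, and the second moment occurs
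in the dimensional logarithmic Sobolev inequality \cite{BL06}. For Student
distributions, \cite{BL09} gives isoperimetric bounds up to constants. We
reduce to a generating curve as in \cite{Cha19,BBC16}, and then use a positive
Volterra equation in place of the curve comparisons of those papers.

Section~\ref{secSet} describes $\Amin$ by duality and fixes notation.
Section~\ref{secIso} proves the isoperimetric inequality, and
Section~\ref{secHar} turns it into a sharp bound for harmonic functions.
Section~\ref{secInc} uses this bound to decide (\ref{incl}), and also treats
dimension one, including the chance of an event under the IDM.
Section~\ref{secEnl} finds how much probability an enlarged Gaussian credible
set keeps when mean and variance change. Section~\ref{secCon} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimal Robust Credible Sets}\label{secSet}
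%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\head{Least favourable mixtures}
Fix $0<\alpha<1$ and write $P_t(A)=\int_Ap_t$. A Borel set $A$ is {\em robust}
if $P_t(A)\ge\alpha$ for all $t\in T$, and $\Amin$ is a robust set of least
volume. Uniqueness and (\ref{incl}) are understood up to null sets. The usual
Neyman--Pearson duality \cite[Ch.~3]{LR05} shows that $\Amin$ is a highest
density region of a mixture. We include the short proof.

\begin{theorem}[Least favourable mixture]\label{thDual}
Let $T$ be a compact metric space and $t\mapsto p_t$ be continuous in $L^1$.
Assume $\Vol\{f=c\}=0$ for every mixture $f$ of the $p_t$ and every $c>0$.
Then there are a probability measure $w$ on $T$ and $c>0$ such that, with
$f=\int p_t\,dw(t)$ and $A=\{f>c\}$,
\begin{equation}\label{dual}
  P_t(A)\ge\alpha\quad(t\in T),\qquad P_t(A)=\alpha\quad(t\in\supp w).
\end{equation}
Any set $A=\{f>c\}$ satisfying (\ref{dual}) is the unique $\Amin$.
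\end{theorem}

\head{Proof}
For a finite measure $\lambda\ge0$ on $T$ let $f_\lambda=\int p_t\,d\lambda$
and $\Lambda(\lambda)=\alpha\lambda(T)-\int(f_\lambda-1)_+$. This functional is
weakly continuous. By compactness there are $\alpha'>\alpha$ and a set $K$ of
finite volume with $P_t(K)\ge\alpha'$ for all $t$. Hence
$\Lambda(\lambda)\le\Vol(K)-(\alpha'-\alpha)\lambda(T)$, and $\Lambda$ has a
maximizer $\lambda$. Put $A=\{f_\lambda>1\}$. Differentiating in the direction
of a point mass at $t$ gives $P_t(A)\ge\alpha$, so $\lambda\ne0$. Rescaling
$\lambda$ gives $\int(P_t(A)-\alpha)\,d\lambda=0$. This is (\ref{dual}) with
$c=1/\lambda(T)$ and $w=c\lambda$.

If (\ref{dual}) holds and $A'$ is robust, then
$c\Vol(A')\ge\alpha+\int_{A'}(c-f)\ge\alpha+\int_A(c-f)=c\Vol(A)$. Equality
forces $A'=A$ up to a null set. \eop

\head{Example}
Let $p_t=\mathrm{Normal}(t,1)$ on $\R$ and $\alpha=0.95$. For $T=[-1,1]$, equal
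weights on $\pm1$ give $\Amin\approx[-2.65,2.65]$, which lies inside the union
$[-2.96,2.96]$. For $T=\{-2,2\}$, equal weights give
$\Amin\approx[-3.645,3.645]$, since the local minimum $f(0)\approx0.0540$
exceeds $f(3.645)\approx0.0516$. Now the union omits $(-0.04,0.04)$. So
(\ref{incl}) needs a condition on $T$, and we will assume convexity.

\head{Problem setup and notation}
Unless stated otherwise, $d\ge2$ and
\[
  p_t(x)=p(x-t),\qquad p(x)=k(q),\qquad q=q(x):=\tfrac12|x|^2 .
\]
The {\em generator} $k:[0,\infty)\to(0,\infty)$ is smooth, with $k'<0$ and
$\int p<\infty$. It is normalized whenever we speak of probabilities.
Elliptical families with a common scale matrix reduce to this form by a linear
map. We write $B(a,\rho)$ for the open ball with centre $a$ and radius $\rho$,
$B_\rho=B(0,\rho)$, and $e$ for the first unit vector. If $P_0(B_r)=\alpha$,
then $\Amin_t=B(t,r)$ and the union in (\ref{incl}) is $T+B_r$. Define
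\begin{equation}\label{defs}
  m:=-k',\qquad \tau:=k/m,\qquad U:=q-(d-1)\tau .
\end{equation}
Functions of $q$ are also regarded as functions of $x$. Since
$\tau'=kk''/k'^2-1$,
\[
\begin{array}{lcl}
 \tau'\ge-1 &\Longleftrightarrow& k\mbox{ is convex, i.e.\ $m$ is non-increasing},\\[2pt]
 \tau'\ge0 &\Longleftrightarrow& \log k\mbox{ is convex},\\[2pt]
 \tau'\le\frac1{d-1} &\Longleftrightarrow& k^{-1/(d-1)}\mbox{ is convex, i.e.\ $U$ is non-decreasing}.
\end{array}
\]
The standard normal distribution has $\tau=1$. The Student distribution with
$\nu>0$ degrees of freedom has $k\propto(\nu+2q)^{-(\nu+d)/2}$ and
$\tau=\frac{\nu+2q}{\nu+d}$. It satisfies all three conditions if $\nu\ge d-2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Isoperimetry for Spherical Densities}\label{secIso}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we compare the three quantities
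\[
  S(A):=\int_{\partial A}k,\qquad M(A):=\int_Am,\qquad I(A):=\int_AUm .
\]
Boundary integrals are taken with respect to surface measure on the reduced
boundary, and $S(A)=\infty$ if $A$ is not of locally finite perimeter.
Integration by parts gives $\int qm=\frac d2\int k$ over $\R^d$, so $m$ and
$Um$ are integrable.

\head{Why all balls are candidates}
Let $N$ be the outer unit normal of a smooth set and $H$ the sum of its
principal curvatures. If the boundary moves with normal speed $\psi$, then
\[
  \delta S=\int_{\partial A}(\tau H-x\cdot N)\,m\psi,\qquad
  \delta M=\int_{\partial A}m\psi,\qquad
  \delta I=\int_{\partial A}Um\psi .
\]
Hence $\delta S+\delta I/\rho=\lambda\,\delta M$ for all $\psi$ if and only if
\begin{equation}\label{EL}
  \tau\cdot\Big(H-\frac{d-1}\rho\Big)\;=\;x\cdot N-\frac q\rho+\lambda
  \qquad\mbox{on }\partial A .
\end{equation}
On $\partial B(a,\rho)$ the left side vanishes, and $x=a+\rho N$ gives
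$x\cdot N-q/\rho=(\rho^2-|a|^2)/2\rho$. So every ball of radius $\rho$ solves
(\ref{EL}), with
\begin{equation}\label{mult}
  \lambda=\frac{|a|^2-\rho^2}{2\rho}.
\end{equation}
Under two convexity conditions these stationary sets are global minimizers.

\begin{theorem}[Every ball is extremal]\label{thIso}
Assume $-1\le\tau'\le\frac1{d-1}$. Let $B$ be a ball of radius $\rho$ with
arbitrary centre. Then every Borel set $A$ with $M(A)=M(B)$ satisfies
\begin{equation}\label{iso}
  S(A)+\frac{I(A)}\rho\;\ge\;S(B)+\frac{I(B)}\rho .
\end{equation}
\end{theorem}

We use two results from geometric measure theory.
\begin{itemize}
\item[(S)] {\em Symmetrization} \cite[Thm.~1.1]{CPS20}. Let $A$ be bounded and
of finite perimeter. Replace each $A\cap\partial B_R$ by the spherical cap of
equal area centred at $Re$. This does not increase the perimeter in
$\{|x|\in E\}$, for any Borel set $E\subseteq(0,\infty)$. In particular it does
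not increase $S$.
\item[(R)] {\em Regularity} \cite{Tam84,Mor03,Mag12}. Let $A$ minimize a
weighted perimeter plus a volume integral at fixed weighted volume, where all
integrands are smooth and the two weights are positive. Then, after a change of
$A$ by a null set, $\partial A$ is a smooth hypersurface outside a closed set of
dimension at most $d-8$. Tangent cones of $A$ minimize Euclidean perimeter, and
a point is regular if one of its tangent cones is a half-space.
\end{itemize}

\head{Proof}
\step{Step 1: Reductions}
We may assume $S(A)<\infty$. In the following approximations we keep the centre
of $B$ and adjust its radius to preserve $M(A)=M(B)$, so that (\ref{iso})
passes to the limit. We have $S(A\cap B_R)\le S(A)+S(B_R)$, and
$\liminf_{R\to\infty}S(B_R)=0$ since $p$ is integrable. So we may assume that
$A$ is bounded. Replacing $k$ by $k^{1+\eps}$ divides $\tau$ by $1+\eps$. So we
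may assume
\begin{equation}\label{strict}
  -1<\tau'<\tfrac1{d-1},\qquad\mbox{i.e.}\qquad m'<0<U' .
\end{equation}
Finally, outside a centred ball containing $A$ and $B$ we multiply $\tau'$ by a
smooth cutoff, over an interval short enough to keep $\tau$ positive, and
continue $k$ by $k'=-k/\tau$. This preserves (\ref{strict}), does not affect
(\ref{iso}), and makes $\tau$ eventually constant.

Since $m'<0$, the function $a\mapsto M(B(ae,\rho))$ has derivative
$\int_{\partial B(ae,\rho)}m\,N\cdot e<0$ for $a>0$. Hence
$M(B)\le M(B_\rho)$, and $M(B)$ determines $B$ up to rotation among balls of
radius $\rho$. It suffices to show that some ball of radius $\rho$ minimizes
$F:=S+I/\rho$ subject to $M=M(B)$.

\step{Step 2: A smooth symmetric minimizer}
A minimizing sequence has locally bounded perimeters, so a subsequence
converges in $L^1_{loc}$. Along it $M$ and $I$ converge and $S$ is lower
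semicontinuous. So a minimizer exists; from now on we call it $A$.

We show that $A$ is bounded. Flowing along a fixed compactly supported vector
field changes $M(A)$ by any small amount $\delta$, and changes $F$ by at most
$C|\delta|$. For almost every $R$, the divergence theorem for $kx/|x|$ on
$A\setminus B_R$ gives
\[
  \int_{A\cap\partial B_R}k\;\le\;\int_{\partial A\setminus B_R}k
   +\int_{A\setminus B_R}|x|\,m .
\]
For large $R$, removing $A\setminus B_R$ and restoring $M$ therefore changes
$F$ by at most $\int_{A\setminus B_R}(|x|+C-U/\rho)\,m$. As $U$ grows
quadratically in $|x|$, the set $A\setminus B_R$ is null for large $R$.

Symmetrization preserves $M$ and $I$. By (S) we may thus assume that $A$
consists of caps centred on the positive $e$-axis. A singular point off the
axis would generate a singular set of dimension $d-2$, contrary to (R). At a
point on the axis, a tangent cone is invariant under rotations about the axis,
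so its boundary consists of circular cones. For $d\ge3$ the only minimal
circular cone is a hyperplane, and for $d=2$ there are no singular points.
Thus $\partial A$ is a compact smooth hypersurface. It satisfies (\ref{EL})
with one constant $\lambda$.

\step{Step 3: Each component of $\partial A$ is a sphere}
Take a half-plane bounded by the axis. Let $z$ be the coordinate along $e$ and
$y\ge0$ the distance from the axis. Parametrize the generating curve of a
component by arc length $\sigma$, so that $(\dot z,\dot y)=(N_y,-N_z)$. The
indicator of $A$ is non-increasing along the rotation field $(-y,z)$, so
\begin{equation}\label{mono}
  \dot q=zN_y-yN_z\ge0 .
\end{equation}
A closed curve in $\{y>0\}$ would have constant $q$ and lie in a semicircle,
which is impossible. So the curve is an arc, $0\le\sigma\le L$, which meets the
axis perpendicularly at its two ends and nowhere else.

The principal curvatures are $\kappa$, defined by $\dot N=\kappa\dot x$, and
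$\kappa_*=N_y/y$ with multiplicity $d-2$. Put
\[
  G:=H-\frac{d-1}\rho,\qquad D:=\kappa-\kappa_*,\qquad\mbox{so that}\qquad
  \kappa-\frac1\rho=\frac{G+(d-2)D}{d-1}.
\]
Both $G$ and $D$ are continuous on $[0,L]$. From $\dot\kappa_*=D\dot y/y$ and
$H=D+(d-1)\kappa_*$ we get $\frac d{d\sigma}(y^{d-1}D)=y^{d-1}\dot G$. As $y$
vanishes at both ends,
\begin{equation}\label{flux}
  D(\sigma)=y(\sigma)^{1-d}\int_0^\sigma y^{d-1}\dot G
  \qquad\mbox{and}\qquad \int_0^Ly^{d-1}\dot G=0 .
\end{equation}
Next, $\frac d{d\sigma}(x\cdot N)=\kappa\dot q$. Differentiating (\ref{EL})
thus gives $\tau\dot G+\tau'\dot qG=(\kappa-1/\rho)\dot q$, that is
\[
  \dot G=b_1G+b_2D,\qquad
  b_1:=\Big(\frac1{d-1}-\tau'\Big)\frac{\dot q}\tau,\qquad
  b_2:=\frac{d-2}{d-1}\,\frac{\dot q}\tau .
\]
By (\ref{strict}) and (\ref{mono}), $b_1$ and $b_2$ are non-negative.
Inserting (\ref{flux}) yields a Volterra equation for $\dot G$:
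\[
  \dot G(\sigma)=G(0)\,b_1(\sigma)+\int_0^\sigma
  \Big[b_1(\sigma)+b_2(\sigma)\Big(\frac{y(\xi)}{y(\sigma)}\Big)^{d-1}\Big]
  \dot G(\xi)\,d\xi .
\]
Its kernel is non-negative. It is bounded on $0<\xi\le\sigma\le L'$ for each
$L'<L$, because $y$ increases near $0$. The Neumann series therefore converges
to the unique bounded solution, and gives $\dot G=G(0)\,g$ on $[0,L)$ with
$g\ge b_1\ge0$.

If $G(0)=0$, then $G\equiv D\equiv0$ and $\kappa\equiv1/\rho$. So $x-\rho N$ is
constant, and the component is a sphere of radius $\rho$ with $A$ on its inner
side. If $G(0)\ne0$, the second identity in (\ref{flux}) forces $g\equiv0$.
Then $b_1\equiv0$, so $\dot q\equiv0$, and the component is a sphere centred
at $0$.

\step{Step 4: Sliding a centred sphere}
Let $\partial B_R$ be a component. Consider the balls $B^a=B(ae,R(a))$,
$a\ge0$, with $R(a)$ chosen so that $M(B^a)=M(B_R)$. At the point of
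$\partial B^a$ with outer normal $\theta$, the normal speed is
$\psi=\theta\cdot e+R'(a)$, and $\int_{\partial B^a}m\psi=0$. For $a>0$, both
$\psi$ and $U$ are strictly increasing functions of $\theta\cdot e$. Hence
$\frac d{da}I(B^a)=\int_{\partial B^a}Um\psi>0$. Since $B^a$ solves (\ref{EL})
with $R(a)$ in place of $\rho$, we have
$\frac d{da}S(B^a)=-\frac1{R(a)}\frac d{da}I(B^a)$.

For small $a$, replace the component $\partial B_R$ by $\partial B^a$. This
preserves $M(A)$, and
\[
  \frac{dF}{da}=\Big(\pm\frac1\rho-\frac1{R(a)}\Big)\frac d{da}I(B^a),
\]
with the plus sign if $A$ is on the inner side of the sphere and the minus sign
otherwise. Minimality forces the plus sign and $R\ge\rho$.

Every component is now a sphere with $A$ on its inner side, so $A$ is a
disjoint union of balls. If one of them is centred at $0$, then
$M(A)\le M(B_\rho)$ gives $A=B_\rho$. Otherwise all have radius $\rho$. Their
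centres lie on the positive axis by (\ref{mono}) and have equal norm by
(\ref{mult}), so there is only one ball. \eop

\head{Round sets}
Call a set {\em round} if it is a ball, a half-space, or the complement of a
ball. Round sets attain all possible values of $(M,I)$, so
Theorem~\ref{thIso} solves the problem with two constraints.

\begin{theorem}[Reduction to round sets]\label{thRound}
Assume $-1\le\tau'\le\frac1{d-1}$ and $0<M(A)<M(\R^d)$. Then there is a round
set $C$ with $M(C)=M(A)$, $I(C)=I(A)$ and $S(C)\le S(A)$. If only $M$ is
prescribed, half-spaces minimize $S$.
\end{theorem}

\head{Proof}
Let $B^a=B(ae,R(a))$ have $M(B^a)=M(A)$. The constraint keeps $a-R(a)$ bounded.
So, as $a\to\infty$, $B^a$ converges to the half-space $E=\{x\cdot e>z_0\}$
with $M(E)=M(A)$. Since $I$ is bounded and $S$ is lower semicontinuous,
(\ref{iso}) gives $S(A)\ge S(E)$. This also settles the case $I(A)=I(E)$.
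Suppose $I(A)<I(E)$. As $U$ is non-decreasing, $I(B^0)\le I(A)$. So
$I(B^a)=I(A)$ for some $a$, and (\ref{iso}) applies. If $I(A)>I(E)$, pass to
complements. \eop

\head{Example (Student distributions)}
For $\nu>d-2$, $\tau$ is an affine function of $U$. Then $k=\tau m$ is a linear
combination of $m$ and $Um$, and so $P_0(C)=P_0(A)$ in Theorem~\ref{thRound}.
Thus {\em every set of probability strictly between 0 and 1 can be replaced by
a round set with the same Student probability and no larger Student
perimeter}. For $\nu=d-2>0$, $U$ is constant, and stereographic projection
turns (\ref{iso}) into the isoperimetric inequality on the sphere. For the
normal distribution, the last sentence of Theorem~\ref{thRound} is the Gaussian
isoperimetric inequality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds for Harmonic Averages}\label{secHar}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

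The mixture $f$ of Theorem~\ref{thDual} is unknown, but it is constant on the
boundary of $\Amin$. Averaging over this boundary, with a measure that does not
depend on $t$, lets us treat one $p_t$ at a time. We use harmonic measure. The
function for which a sharp bound is available is the integrated generator
\[
  W(q):=\int_q^\infty k(\xi)\,d\xi ,
\]
which is finite because $p$ is integrable and $d\ge2$. The proof follows
Talenti's level set method \cite{Tal76}, with a density that changes from level
to level.

\begin{theorem}[Sharp harmonic bound]\label{thHar}
Assume $-1\le\tau'\le\frac1{d-1}$. Let $\Omega$ be bounded and open with
$P_0(\Omega)\le P_0(B_r)$. Let $u$ be harmonic in $\Omega$, continuous on
$\overline\Omega$, and equal to $W(q)$ on $\partial\Omega$. Then
\[
  u(x)\;\ge\;W\big(\tfrac12|x|^2+\tfrac12r^2\big)\qquad\mbox{for all }x\in\Omega .
\]
Equality holds for $\Omega=B_r$ and $x=0$.
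\end{theorem}

\head{Proof}
By the maximum principle $0<u\le W(0)$, so we can define $\ell$ by
$u=W(q+\ell)$. It is continuous, zero on $\partial\Omega$, and smooth where it
is positive. We must show $\ell_{\max}\le r^2/2$, and may assume
$\ell_{\max}>0$. For $0<\theta<\ell_{\max}$ let $\Omega_\theta=\{\ell>\theta\}$
and $k_\theta(q)=k(q+\theta)$. The generator $k_\theta$ satisfies the
assumption of Theorem~\ref{thIso}. In this proof $m,S,M,I$ refer to $k_\theta$,
and $V(A):=\int_Ak_\theta$. Define $v(\theta)$ and $R=R(\theta)$ by
\[
  v(\theta):=V(\Omega_\theta)=V(B_R).
\]

By Sard's theorem almost every $\theta$ is a regular value of $\ell$. For such
$\theta$,
\begin{equation}\label{coarea}
  -v'(\theta)=\int_{\partial\Omega_\theta}\frac{k_\theta}{|\nabla\ell|}
  +M(\Omega_\theta).
\end{equation}
On $\partial\Omega_\theta$ we have $\nabla u=-k_\theta\,(x+\nabla\ell)$ and
$N=-\nabla\ell/|\nabla\ell|$. The flux of $\nabla u$ vanishes, so
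\[
  \int_{\partial\Omega_\theta}k_\theta|\nabla\ell|
  =\int_{\partial\Omega_\theta}k_\theta\,x\cdot N
  =\int_{\Omega_\theta}(d\,k_\theta-2qm)
  =-2I(\Omega_\theta)-(d-2)V(\Omega_\theta).
\]
Choose $\rho$ with $M(B_\rho)=M(\Omega_\theta)$. Inserting
$1/|\nabla\ell|\ge2/\rho-|\nabla\ell|/\rho^2$ into (\ref{coarea}) gives
\begin{equation}\label{lower}
  -v'(\theta)\;\ge\;\frac2\rho\Big[S(\Omega_\theta)+\frac{I(\Omega_\theta)}\rho\Big]
  +\frac{d-2}{\rho^2}V(\Omega_\theta)+M(\Omega_\theta).
\end{equation}
The same divergence identity on $B_\rho$ reads
$\rho S(B_\rho)=-2I(B_\rho)-(d-2)V(B_\rho)$. So with $B_\rho$ in place of
$\Omega_\theta$, the right side of (\ref{lower}) equals
$J(\rho):=S(B_\rho)/\rho+M(B_\rho)$. By Theorem~\ref{thIso},
\[
  -v'(\theta)\;\ge\;J(\rho)+\frac{d-2}{\rho^2}\big[V(B_R)-V(B_\rho)\big].
\]
At fixed $\theta$, direct differentiation gives
$J'(\rho)=\frac{d-2}{\rho^2}\frac d{d\rho}V(B_\rho)$. Thus $J$ is a concave
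function of $V(B_\rho)$, and the right side above is its tangent at $\rho$,
evaluated at $R$. Hence $-v'(\theta)\ge J(R)$. On the other hand,
differentiating $v=V(B_R)$ gives $-v'=-S(B_R)R'+M(B_R)$. Together,
\[
  -RR'\ge1\qquad\mbox{for almost every }\theta .
\]
Now $R$ is a smooth function of $(\theta,v)$, increasing in $v$, and
$v(\theta)$ is non-increasing. So $R(\theta)$ is locally the sum of a
non-increasing and a linear function, and the inequality may be integrated:
$R(\theta)^2/2\ge\ell_{\max}-\theta$. Finally $v(\theta)\le P_0(B_r)$ gives
$\limsup_{\theta\to0}R(\theta)\le r$. \eop

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Inclusion Property}\label{secInc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\head{Two or more dimensions}
In this section $k$ is real-analytic on $[0,\infty)$. Mixtures over compact $T$
are then analytic and vanish at infinity, so Theorem~\ref{thDual} applies. To
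use Theorem~\ref{thHar} we have to pass from $W$ back to $k$. Write
$k=\Phi\circ W$. Then $\Phi'(W(q))=1/\tau(q)>0$. Since $W$ is decreasing,
$\Phi$ is convex exactly when $\tau'\ge0$. This condition, which permits
Jensen's inequality, turns out to be necessary as well.

\begin{theorem}[Characterization of the inclusion property]\label{thMain}
Let $d\ge2$, and let $p_t(x)=k(\frac12|x-t|^2)$ be probability densities with
$k$ positive and real-analytic, $k'<0$, and $k^{-1/(d-1)}$ convex. The
following are equivalent.
\begin{itemize}
\item[(i)] $\Amin\subseteq\bigcup_{t\in T}\Amin_t$ for every compact convex
$T\subset\R^d$ and every $\alpha\in(0,1)$.
\item[(ii)] The same holds for every line segment $T$ and every $\alpha\in(0,1)$.
\item[(iii)] $\log k$ is convex.
\end{itemize}
In particular, (i) holds for normal distributions, and for Student
distributions with $\nu\ge d-2$, with any common scale matrix.
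\end{theorem}

\head{Proof}
Clearly (i) implies (ii).

\step{(iii) implies (i)}
Take $w,f,c$ from Theorem~\ref{thDual}, and let $P_0(B_r)=\alpha$. Suppose that
$f(x)>c$ for some $x$ at distance at least $r$ from $T$. Let $x^*$ be the point
of $T$ nearest to $x$. By convexity of $T$,
\begin{equation}\label{proj}
  |x-t|^2\ge|x^*-t|^2+r^2\qquad(t\in T),
\end{equation}
so $f(x^*)\ge f(x)$. Choose a regular value $c'$ of $f$ with $c<c'<f(x)$. Then
$\Omega=\{f>c'\}$ is a smooth bounded open set containing $x^*$. Let $\omega$
be its harmonic measure at $x^*$, a probability measure on $\partial\Omega$.

For $t\in\supp w$, (\ref{dual}) gives $P_t(\Omega)\le\alpha$.
Theorem~\ref{thHar}, applied to $\Omega-t$, and (\ref{proj}) yield
\[
  \int W\big(q(y-t)\big)\,d\omega(y)\;\ge\;
  W\big(q(x^*-t)+\tfrac12r^2\big)\;\ge\;W\big(q(x-t)\big).
\]
As $\Phi$ is increasing and convex, Jensen's inequality gives
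$\int p_t\,d\omega\ge p_t(x)$. Integrating with respect to $w$ gives
$c'=\int f\,d\omega\ge f(x)$, a contradiction. Hence
$\{f>c\}\subseteq T+B_r$.

\step{(ii) implies (iii)}
Suppose $\tau'(r^2/2)<0$ for some $r>0$. Put $\alpha=P_0(B_r)$ and
$T=[-\delta e,\delta e]$. Let $f=\frac12(p_{\delta e}+p_{-\delta e})$, and
choose $c$ so that $A=\{f>c\}$ has $\int_Af=\alpha$. By symmetry
$P_{\pm\delta e}(A)=\alpha$.

Since $f$ is smooth and even in $\delta$, it is continuously differentiable in
$\eta=\delta^2/2\ge0$, with derivative $\partial_1^2p=k''x_1^2-m$ at $\eta=0$.
Also $f\to p$ uniformly. By the implicit function theorem,
$c=k(r^2/2)+c_1\eta+o(\eta)$, and $\partial A$ is a radial graph of height
$r+\eta\psi(\theta)+o(\eta)$ over the unit sphere. Here
\[
  mr\,\psi(\theta)=k''r^2\theta_1^2-m-c_1 ,
\]
with $k,m,k''$ evaluated at $r^2/2$. The condition $\int_Af=\alpha$ gives
\[
  k\int_{\partial B_r}\psi=-\int_{B_r}\partial_1^2p
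  =mr\int_{\partial B_r}\theta_1^2 .
\]
So $\psi$ has mean $mr/(dk)$, which determines $c_1$:
\[
  \psi(\theta)=\frac{mr}{dk}+\frac{k''r}m\Big(\theta_1^2-\frac1d\Big).
\]
For $\theta_1=0$ this equals $-r\tau'/(d\tau)>0$. Thus for small $\delta$ the
open set $A$ contains points at distance greater than $r$ from $T$.

It remains to check that $A=\Amin$. The second derivative of
$a\mapsto P_{ae}(A)$ tends to $\int_{B_r}\partial_1^2p<0$ as $\delta\to0$,
uniformly in $|a|\le\delta$. For small $\delta$ this function is therefore
concave on $[-\delta,\delta]$, and so at least $\alpha$ there. Hence
(\ref{dual}) holds, $A=\Amin$, and (ii) fails. \eop

The necessity of (iii) did not use the tail condition. For compact $T$ that is
not convex, the proof of sufficiency still gives
$\Amin\subseteq\mathrm{conv}(T)+B_r$.

\head{Example (linear regression)}
Consider a normal linear model of full rank with $d$ coefficients and $n>d$
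observations. Suppose the noise variance is known and the prior is normal, with
fixed covariance and with mean in a compact convex set. Then the posteriors
form a normal location family with convex $T$. Suppose instead that the
variance is unknown, the usual reference prior is used, and the data identify
the coefficients only up to a bias in a compact convex set. Then the
posteriors form a Student location family with $\nu=n-d$.
Theorem~\ref{thMain} gives (\ref{incl}) in the first case for all $n$, and in
the second for $n\ge2d-2$.

\head{One dimension and the IDM}
On the line an ordering argument suffices, and no convexity of $k$ is needed.
The argument also covers the chance of an event observed $n_1$ times in $n$
trials. Its IDM posteriors with prior strength $s>0$ are
$\mathrm{Beta}(n_1+st,\,n-n_1+s(1-t))$, $t\in[0,1]$.

\begin{theorem}[Inclusion on the line]\label{thLine}
Inclusion (\ref{incl}) holds for all $\alpha$ if $p_t(x)=k(\frac12(x-t)^2)$ and
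$T$ is a compact interval. It also holds for the IDM posteriors above if
$2\le n_1\le n-2$.
\end{theorem}

\head{Proof}
Theorem~\ref{thDual} applies in both cases, and the intervals $\Amin_t$ move
continuously with $t$. So a point $x$ outside the closure of their union lies
on the same side of all of them, say the left. Suppose $f(x)>c$. Let
$t_0=\min\supp w$ and $E=\{p_{t_0}>p_{t_0}(x)\}$. This interval lies to the
right of $x$ and has $P_{t_0}(E)>\alpha$. For $y\in E$ and $t\ge t_0$ we have
$p_t(y)>p_t(x)$. In the first case this is because $|y-t|<|x-t|$, and in the
second because $p_t/p_{t_0}$ is non-decreasing. Hence $E\subseteq\{f>c\}$,
contradicting (\ref{dual}) at $t_0$. \eop

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Enlarged Credible Sets}\label{secEnl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Another way to make a credible set $A$ robust is to enlarge it to
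$A^h:=A+B_h$. We ask how much probability $A^h$ is guaranteed to have under a
second distribution. Without enlargement the Neyman--Pearson lemma gives the
answer. For spherical Gaussians of equal variance, half-spaces are the worst
case \cite{ST74,Bor75}; see \cite{DHHR23} for the use of this fact in
classification. For univariate Gaussians see \cite{PJ19}.
Theorem~\ref{thIso} settles unequal variances in all higher dimensions. The idea
is to let the variance grow in proportion to the radius of the ball.

\begin{theorem}[Isoperimetry between two Gaussians]\label{thTwo}
Let $d\ge2$, $P=\mathrm{Normal}(0,\mathrm{Id})$ and
$Q=\mathrm{Normal}(t,v\,\mathrm{Id})$, with $t\in\R^d$ and $v>1$. For all $h>0$
and $\alpha\in(0,1)$ there is a ball $B$ with $P(B)=\alpha$ such that, for
every Borel set $A$,
\[
  P(A)\ge\alpha\quad\Longrightarrow\quad Q(A^h)\ge Q(B^h).
\]
\end{theorem}

\head{Proof}
Write $\gamma_v=\mathrm{Normal}(0,v\,\mathrm{Id})$. Given $\rho>0$, put
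$v_\eta=1+\eta/\rho$. We first show that for every centre $a$,
\begin{equation}\label{grow}
  P(A)\ge P(B(a,\rho))\quad\Longrightarrow\quad
  \gamma_{v_h}(A^h)\ge\gamma_{v_h}(B(a,\rho+h)).
\end{equation}
For the generator of $\gamma_v$ we have $M=\gamma_v/v$ and
$I=v\,\partial_v\gamma_v+(1-\frac d2)\gamma_v$. At $v=v_\eta$,
Theorem~\ref{thIso} therefore says that balls of radius
$\rho+\eta=\rho v_\eta$ minimize
$\Psi:=S+\rho^{-1}\partial_v\gamma_v$ among sets of the same
$\gamma_v$-measure.

Fix $\delta>0$. Let $C_\eta$ be the ball with radius $\rho+\eta$ and centre
$(|a|+\delta+\delta\eta)e$, and put $u(\eta)=\gamma_{v_\eta}(A^\eta)$ and
$g(\eta)=\gamma_{v_\eta}(C_\eta)$. Then $u>g$ for small $\eta>0$. Also $u$ is
continuous on $(0,\infty)$, since positive level sets of a distance function
are null. Suppose there is a first $\eta>0$ with $u(\eta)=g(\eta)$. The
functions $\min\{1,(\eta-\mathrm{dist}(\cdot,A))_+/\eps\}$ converge to the
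indicator of $A^\eta$. Lower semicontinuity of weighted total variation gives
the first inequality in
\[
  \liminf_{\eps\downarrow0}\frac{u(\eta)-u(\eta-\eps)}\eps
  \;\ge\;\Psi(A^\eta)\;\ge\;\Psi(C_\eta)\;>\;g'(\eta).
\]
The second is Theorem~\ref{thIso}. The third holds because the outward motion
of the centre contributes a negative term to $g'$. This contradicts $u>g$ to
the left of $\eta$. Letting $\delta\to0$ proves (\ref{grow}).

Now let $\rho>h/(v-1)$, so that $v_h<v$, and put $a=-v_ht/(v-v_h)$. Then
$dQ/d\gamma_{v_h}$ is an increasing function of $|x-a|$. By the
Neyman--Pearson lemma, the conclusion of (\ref{grow}) implies
$Q(A^h)\ge Q(B(a,\rho+h))$. If $t\ne0$, then $P(B(a,\rho))$ is continuous in
$\rho$, with limits $0$ and $1$ at the two ends of the range, so it takes the
value $\alpha$. If $t=0$, the argument covers all $\alpha>P(B_{h/(v-1)})$. For
the remaining $\alpha$ take $\rho=h/(v-1)$ and any $a$ with
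$P(B(a,\rho))=\alpha$. Then $Q=\gamma_{v_h}$, and (\ref{grow}) is the claim.
\eop

\head{Example (adversarial testing)}
Suppose we test $P$ against $Q$, and an adversary may move the observation by
less than $h/2$. Let $A$ be the set of points at which a given non-randomized
test decides for $P$ under every perturbation. The points at which it always
decides for $Q$ lie outside $A^h$. Its two error probabilities are therefore
$1-P(A)$ and at least $Q(A^h)$. Take $B$ from Theorem~\ref{thTwo} with
$\alpha=P(A)\in(0,1)$. The test that decides for $P$ on the ball $B^{h/2}$ has
errors $1-P(B)$ and $Q(B^h)$, so it is at least as good in both.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secCon}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For elliptical location families with convex $k^{-1/(d-1)}$, the minimal robust
credible set lies inside the union of the individual ones, for all compact
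convex $T$ and all levels, precisely when the generator is log-convex. This
covers normal posteriors in all dimensions and Student posteriors with
$\nu\ge d-2$. Without log-convexity, inclusion already fails for arbitrarily
short segments. The geometric reason for the positive result is that every ball
solves an isoperimetric problem with two constraints. The same fact gave the
reduction of Student isoperimetry to round sets and the exact worst case
between two spherical Gaussians.

Several cases are not decided here. The tail condition makes the Volterra
kernel in Theorem~\ref{thIso} non-negative, and we do not know whether
inclusion can fail for a log-convex generator that violates it, such as a
Student generator with $\nu<d-2$. Families in which the scale varies with $t$
are not covered, nor is the joint IDM posterior of three or more chances.

\end{document}
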